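# Generalized Majorization-Minimization: A Short Convergence Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Majorization-Minimization (G-MM) minimizes a non-convex function through upper bounds that need not touch it. Its published convergence result makes three claims: the gap between bound and objective vanishes, the iterates converge, and, in the smooth case, their limit is stationary. We show that the second claim is false, even under the smoothness assumptions, so the result cannot be proved as stated. We prove the other two claims from one inequality each, under weaker assumptions, and obtain stationarity at every limit point. We then recover convergence of the iterates in four settings, one of which covers the Latent Structural SVM.

## 1. Introduction

Many learning algorithms handle a non-convex objective by repeatedly minimizing a simpler function that lies above it. In Majorization-Minimization (MM), each such bound agrees with the objective at the current iterate. Naderi et al. (2019) introduced G-MM, which asks only that the bound lie below a threshold there.

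Our aim is a simpler proof of their convergence result (their Theorems 1 and 2). One of its conclusions has to be given up. Their proof infers that a bounded sequence converges because its steps tend to zero. The sequence $\sin(\log t)$ shows that this inference is invalid. We show that a tail of this very sequence is a coordinate of a G-MM run satisfying all of their assumptions.

The remaining conclusions have a very short proof. The threshold drops by at least a fixed fraction of the gap at each step, so the gap vanishes. The objective lies below a paraboloid of fixed curvature whose vertex is the lowest point of the current bound. At a limit point of the iterates, that vertex lands on the graph of the objective, which forces the gradient to be zero.

### 1.1. Related Work

The closest work is that of Naderi et al. (2019). Our estimates for the gaps and the steps are their telescoping arguments, written in terms of the threshold. The main simplification concerns stationarity. They argue by contradiction, choosing a direction, three interdependent constants and a late iterate, and then use the mean value theorem and continuity of the gradient. We keep only their quadratic estimate for the bound, and take a limit in it. We know of no other proof of their result.

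For ordinary MM, Razaviyayn et al. (2013) prove stationarity of limit points by passing to the limit in an inequality between surrogates, and we borrow this idea. Their surrogates touch the objective and depend continuously on the current iterate. G-MM guarantees neither property, and the paraboloid makes both unnecessary. Mairal (2013) bounds the gradient in terms of the gap. That argument requires the difference between bound and objective to have a Lipschitz gradient, which the assumptions here do not imply. We use it only for analytic objectives.

Bounded gradient flows of smooth functions can fail to converge (Curry, 1944; Absil et al., 2005). Bolte and Pauwels (2022) give discrete examples, including gradient descent with exact line search. Besançon and Le (2026) treat constant step sizes, using a $C^2$ "Mexican hat" function. Gradient descent with a small constant step is an MM method, so the phenomenon behind our counterexample is known. We give a separate $C^\infty$ construction whose iterates have a closed form, so that every assumption of G-MM can be checked directly. It follows the familiar plan of prescribing the iterates and fitting an objective to them (see, e.g., Liu et al., 2026).

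Our conditions for convergence of the iterates draw on two classical ideas. One is the observation of Ostrowski (1966) that a bounded sequence with vanishing steps either converges or has a continuum of limit points. The other is the finite-length argument of Łojasiewicz (1965), applied to descent methods by Absil et al. (2005). Qian et al. (2024) extend that argument to non-monotone methods whose averaged reference values resemble the G-MM threshold.

## 2. Optimization Framework

Throughout, $F:\mathbb R^d\to\mathbb R$ satisfies $F_*=\inf F>-\infty$, and $\mathcal F$ is a family of functions $b:\mathbb R^d\to\mathbb R$ with $b\ge F$.

### 2.1. Bound Construction

Fix $\eta\in(0,1]$ and a point $w_0$, and set $v_0=F(w_0)$. At iteration $t\ge1$, G-MM selects any $b_t\in\mathcal F$ that is *valid*, meaning

$$b_t(w_{t-1})\le v_{t-1},\tag{1}$$

and takes $w_t$ to be a minimizer of $b_t$. The selection may be deterministic or random.

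### 2.2. Progress Measure

The *gap* $d_t\ge 0$ and the next *threshold* $v_t$ are

$$d_t=b_t(w_t)-F(w_t),\qquad v_t=b_t(w_t)-\eta d_t=F(w_t)+(1-\eta)d_t.\tag{2}$$

Thus $v_t\ge F(w_t)$, and a bound that touches $F$ at the current iterate is always valid. For $\eta=1$ these are the only valid bounds, and the method is MM.

In practice the algorithm stops once $d_t<\epsilon$. Statements about limits refer to an infinite sequence generated without this test, which we call a *run*.

## 3. Convergence of G-MM

Naderi et al. work with two sets of assumptions.

**(H1)** $F$ is continuous with compact sublevel sets, and there is an $m>0$ such that every $b\in\mathcal F$ is $m$-strongly convex.

**(H2)** $F$ is continuously differentiable, and there are constants $0<m\le M$ such that every $b\in\mathcal F$ is $C^2$ with $mI\preceq\nabla^2b\preceq MI$.

Their Theorem 1 asserts that (H1) implies $d_t\to0$ and the existence of $w^\dagger=\lim w_t$. Their Theorem 2 asserts that adding (H2) gives $\nabla F(w^\dagger)=0$. Our first theorem contains all of this except the existence of the limit, and our second shows that the exception is unavoidable. The proofs are in the appendix.

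**Theorem 1.** *Every run has the following properties.*

*(a) We have $\eta\sum_{t\ge1}d_t\le F(w_0)-F_*$, so $d_t\to0$. The sequences $v_t$ and $F(w_t)$ converge to a common limit $v_\infty$.*

*(b) Under (H1), the iterates are bounded and $\|w_t-w_{t-1}\|\to0$.*

*(c) If $F$ is differentiable and every $b\in\mathcal F$ is $C^2$ with $\nabla^2b\preceq MI$, then $\nabla F(w^\dagger)=0$ at every limit point $w^\dagger$ of the iterates.*

By (a), the stopping test is met within $1+(F(w_0)-F_*)/(\eta\epsilon)$ iterations. Under (H1) and (H2), parts (b) and (c) show that every subsequence of the iterates has a further subsequence converging to a stationary point. Hence $\nabla F(w_t)\to0$, and the distance from $w_t$ to the set of stationary points tends to zero.

**Theorem 2.** *There are a lower-bounded $F\in C^\infty(\mathbb R^2)$, a family $\mathcal F$ of quadratic upper bounds, and an integer $N\ge3$ such that (H1) and (H2) hold with $m=M=1$, and*

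$$w_t=\Big(\sin\log(N+t),\ \frac1{\log(N+t)}\Big),\qquad t\ge0,$$

*is a run for every $\eta\in(0,1]$. Its set of limit points is $[-1,1]\times\{0\}$.*

For $\eta=1$ this is the only run starting from $w_0$, so a better rule for selecting bounds cannot repair the original statement. An additional assumption on the problem can.

**Theorem 3.** *Assume (H1). The iterates of every run converge in each of the following cases:*

*(i) $\mathcal F$ is finite. In this case $w_t$ is constant and $d_t=0$ for all large $t$.*

*(ii) (H2) holds and $F$ has at most countably many stationary points.*

*(iii) The dimension is $d=1$.*

*(iv) (H2) holds and $F$ is real analytic.*

The example in Theorem 2 extends to every $d\ge2$. The original statements therefore hold as written in dimension one, and in no higher dimension.

## 4. Consequences for the Derived Algorithms

Naderi et al. apply G-MM to two latent variable models. In both, a bound is obtained by fixing the latent variables.

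### 4.1. $k$-means Clustering

Here $F(\mu_1,\dots,\mu_k)=\sum_i\min_j\|x_i-\mu_j\|^2$, and each assignment $z$ gives the bound $\sum_i\|x_i-\mu_{z_i}\|^2$. Assumption (H1) fails for $k\ge2$, because a bound with an empty cluster is not strongly convex. Theorem 1(a) still applies. If the centers of empty clusters are placed at the origin, the assignment determines $w_t$. Then $d_t$ takes finitely many values, so it equals zero for all large $t$.

### 4.2. Latent Structural SVM

With finitely many labels and latent values, $\lambda>0$, and a loss $\Delta\ge0$, the objective is

$$F(w)=\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\Big(\max_{y,z}\big[w\cdot\phi(x_i,y,z)+\Delta(y,y_i)\big]-\max_z w\cdot\phi(x_i,y_i,z)\Big).$$

Each summand is continuous and non-negative, so $F$ has compact sublevel sets. Fixing $z$ in the last maximum of each summand gives finitely many $\lambda$-strongly convex bounds. By Theorem 3(i), the iterates are eventually constant, however the valid bounds are selected.

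## 5. Conclusion

Two inequalities show that the G-MM gap vanishes and that, in the smooth case, all limit points are stationary. Convergence to a single point is a separate property, and it fails under the published assumptions even for ordinary MM. It does hold under (H1) for finite families of bounds, and the guarantee that the algorithm stops is unaffected.

## Appendix

Section A is the complete replacement for the original convergence proof. Sections B and C deal with the existence of the limit.

## A. Proof of Convergence

*Proof of Theorem 1.* (a) By (2), the minimality of $w_t$, and (1),

$$v_t+\eta d_t=b_t(w_t)\le b_t(w_{t-1})\le v_{t-1}.\tag{3}$$

Since $v_t\ge F(w_t)\ge F_*$, the thresholds decrease to a limit $v_\infty$, and $\eta\sum_t d_t\le v_0-F_*$. Then (2) gives $F(w_t)\to v_\infty$.

(b) The iterates are bounded because $F(w_t)\le v_t\le F(w_0)$. Strong convexity at the minimizer $w_t$, together with (3), gives

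$$\tfrac m2\|w_t-w_{t-1}\|^2\le b_t(w_{t-1})-b_t(w_t)\le v_{t-1}-v_t\to0.\tag{4}$$

(c) Since $\nabla b_t(w_t)=0$, Taylor's theorem gives, for every $w$,

$$F(w)\le b_t(w)\le F(w_t)+d_t+\tfrac M2\|w-w_t\|^2.\tag{5}$$

Letting $w_t\to w^\dagger$ along a subsequence, we obtain $F(w)-\frac M2\|w-w^\dagger\|^2\le F(w^\dagger)$. The left side is thus maximized at $w=w^\dagger$. Its gradient there, which is $\nabla F(w^\dagger)$, must vanish. ∎

## B. A Run That Does Not Converge

*Proof of Theorem 2.* For $n\ge3$, put $y_n=1/\log n$ and $p_n=(\sin(1/y_n),\,y_n)$. We construct $F$ so that, for large $n$, a unit gradient step sends $p_n$ to $p_{n+1}$.

**The steps.** For $y>0$ define $r=r(y)=\log(1+e^{-1/y})$ and

$$k(y)=\sin\tfrac1y-\sin\big(\tfrac1y+r\big)=(1-\cos r)\sin\tfrac1y-\sin r\,\cos\tfrac1y,$$

$$q(y)=y-\frac1{1/y+r}=y\cdot\frac{yr}{1+yr}.$$

Since $1/y_n+r(y_n)=\log(n+1)$, we have $p_n-p_{n+1}=(k(y_n),q(y_n))$.

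Call a smooth function on $(0,\infty)$ *flat* if it and each of its derivatives are $O(y^j)$ as $y\downarrow0$, for every $j$. A flat function extends by zero to a $C^\infty$ function on $\mathbb R$. Sums, derivatives and primitives $\int_0^y$ of flat functions are flat. By the chain and product rules, flatness is also preserved by:

- applying a smooth function that vanishes at $0$;
- multiplying by $y$, $\sin(1/y)$ or $\cos(1/y)$, since each derivative of these factors grows at most like a power of $1/y$.

As $e^{-1/y}$ is flat, so are $r$, $k$ and $q$.

**A function with these gradients.** Set $G(x,y)=0$ for $y\le0$, and

$$G(x,y)=x\,k(y)+\int_0^y\Big(q(s)-k'(s)\sin\tfrac1s\Big)\,ds\qquad\text{for }y>0.$$

Both $k$ and the integral are flat, so $G\in C^\infty(\mathbb R^2)$. For $y>0$,

$$\nabla G(x,y)=\Big(k(y),\ q(y)+\big(x-\sin\tfrac1y\big)k'(y)\Big).$$

In particular,

$$\nabla G(p_n)=p_n-p_{n+1}.\tag{6}$$

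**The objective.** Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-2,2]$ and to $0$ outside $[-3,3]$. Define $\psi$ by $\psi''=(1-\chi)/2$ and $\psi(0)=\psi'(0)=0$. Then $\psi$ vanishes on $[-2,2]$, satisfies $0\le\psi''\le\frac12$, and tends to $+\infty$ in both directions. For $0<\delta<1$, put

$$F(x,y)=\chi(x)\,\chi(y/\delta)\,G(x,y)+\psi(x)+\psi(y).$$

The first term is supported in the rectangle $|x|\le3$, $|y|\le3\delta$. Hence $F$ is smooth and bounded below, with compact sublevel sets.

On this rectangle, flatness makes $G$ and its derivatives of order at most two $O(\delta^3)$. The cutoff $\chi(x)\chi(y/\delta)$ and its derivatives of order at most two are $O(\delta^{-2})$. So the Hessian of the first term is $O(\delta)$, uniformly on $\mathbb R^2$. Fix $\delta$ small enough that $\nabla^2F\preceq\frac34I$ everywhere, and then fix $N\ge3$ with $y_N<\delta$. For $n\ge N$ we have $F=G$ near $p_n$, so (6) gives

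$$p_n-\nabla F(p_n)=p_{n+1}.\tag{7}$$

**The bounds.** Let $\mathcal F=\{Q_p:p\in\mathbb R^2\}$, where

$$Q_p(w)=F(p)+\nabla F(p)\cdot(w-p)+\tfrac12\|w-p\|^2.$$

Taylor's theorem gives $Q_p(w)\ge F(w)+\frac18\|w-p\|^2$. Thus $Q_p$ is an upper bound with Hessian $I$ that touches $F$ at $p$ and nowhere else. Assumptions (H1) and (H2) hold with $m=M=1$, and a valid bound exists at every iteration.

Start at $w_0=p_N$ and choose $b_t=Q_{w_{t-1}}$. This bound is valid for every $\eta$, and it is the only valid bound when $\eta=1$. Its minimizer is $w_{t-1}-\nabla F(w_{t-1})$, so (7) yields $w_t=p_{N+t}$ for all $t$.

Finally, $\log n$ tends to infinity with increments tending to zero. Hence every point of $[-1,1]$ is a limit point of $\sin\log n$, while $y_n\to0$. ∎

For $d>2$, use the objective $F(x,y)+\frac14\|z\|^2$ with $z\in\mathbb R^{d-2}$, define the bounds in the same way, and start at $(p_N,0)$.

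## C. Convergence of the Iterates

*Proof of Theorem 3.* Let $\Omega$ be the set of limit points of the run. By Theorem 1(a,b), it is non-empty and compact, and $F=v_\infty$ on it. The run converges if and only if $\Omega$ is a single point. Write $e_t=v_t-v_\infty$, so that $e_t\downarrow0$.

(i) Each bound has a unique minimizer, so $w_t$ and $d_t$ take finitely many values. The steps and the gaps tend to zero, and therefore vanish eventually.

(ii) Suppose $a,a'\in\Omega$ are distinct, and let $0<\rho<\|a-a'\|$. The sequence $\|w_t-a\|$ crosses $\rho$ infinitely often, and its increments tend to zero. By boundedness, $\Omega$ contains a point at distance $\rho$ from $a$. So $\Omega$ is uncountable, whereas by Theorem 1(c) it consists of stationary points. This is a contradiction.

(iii) Suppose $\alpha=\liminf w_t<\limsup w_t=\beta$. The same crossing argument gives $\Omega=[\alpha,\beta]$. Whenever $w_t\in\Omega$, we have $d_t=b_t(w_t)-v_\infty\le e_{t-1}$ by (3), and then (2) gives

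$$e_t=(1-\eta)d_t\le(1-\eta)e_{t-1}.$$

If $w_T,\dots,w_t$ all lie in $\Omega$, it follows from (4) that

$$|w_{t+1}-w_T|\le\sum_{s=T}^t\sqrt{2e_s/m}\le\frac{\sqrt{2e_T/m}}{1-\sqrt{1-\eta}}.$$

Choose $T$ with $w_T$ in the middle third of $[\alpha,\beta]$, and so large that the right side is below $(\beta-\alpha)/6$. By induction, all later iterates lie in $\Omega$ and within $(\beta-\alpha)/6$ of $w_T$. This contradicts $\alpha\in\Omega$.

(iv) We use the gradient inequality of Łojasiewicz (1965): if $F$ is real analytic near $a$, there are $C>0$ and $\theta\in[\frac12,1)$ such that $|F(w)-F(a)|^\theta\le C\|\nabla F(w)\|$ on a neighborhood of $a$.

Cover $\Omega$ by finitely many such open neighborhoods, with $a\in\Omega$, and take the largest $C$ and $\theta$. For large $t$, the iterate $w_t$ lies in their union and $|F(w_t)-v_\infty|\le1$. Therefore

$$|F(w_t)-v_\infty|^\theta\le C\|g_t\|,\qquad\text{where }g_t=\nabla F(w_t).\tag{8}$$

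Let $L\ge1$ bound $\|\nabla^2F\|$ on a ball containing all the points $w_t$ and $w_t+g_t$. On this ball,

$$F(w)\ge F(w_t)+g_t\cdot(w-w_t)-\tfrac L2\|w-w_t\|^2.$$

Put $D_t=e_{t-1}-e_t$. Comparing the last display with (5) at $w=w_t+g_t/(L+M)$, and then using (3), gives

$$\frac{\|g_t\|^2}{2(L+M)}\le d_t\le \frac{D_t}{\eta}.\tag{9}$$

By (2) and (9),

$$e_{t-1}=D_t+(1-\eta)d_t+F(w_t)-v_\infty\le D_t/\eta+|F(w_t)-v_\infty|.$$

Raise this to the power $\theta$, using the subadditivity of $s\mapsto s^\theta$. Since $D_t\to0$ and $\theta\ge\frac12$, inequalities (8) and (9) give a constant $K>0$ with $e_{t-1}^\theta\le K\sqrt{D_t}$ for all large $t$. For such $t$, if $e_{t-1}>0$, concavity of $s\mapsto s^{1-\theta}$ yields

$$e_{t-1}^{1-\theta}-e_t^{1-\theta}\ge(1-\theta)\frac{D_t}{e_{t-1}^\theta}\ge\frac{1-\theta}{K}\sqrt{D_t}.$$

If $e_{t-1}=0$, the two outer expressions are both zero. Summing over $t$ shows that $\sum_t\sqrt{D_t}<\infty$. By (4), $\sum_t\|w_t-w_{t-1}\|<\infty$, so the iterates converge. ∎
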